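# Stationarity Can Replace Mixing in In-Context Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much context is needed to forecast a stationary time series when nothing is assumed about mixing, conditioning, or the correctness of a model. We give one polynomial-time forecaster that, on every nondegenerate stationary log-concave process, comes within $O(p^2/T)$ in log loss of the best Gaussian linear model on $p$ features. The constant is absolute, and the rate cannot be improved. The same forecaster has excess risk $O(kp^3\log(2kp)/T)$ on all degree-$k$ polynomial images of such processes. The proofs rest on a doubling inequality for the Gram determinant of the history matrix. As an application, the minimax KL risk of forecasting a stable $d$-variate autoregression of order $q$ is $\Theta(d^3q^2/T)$ for $d\ge4$.

## 1 Introduction

A time series foundation model must forecast a series it has never seen, using only the history of that series. Wu et al. (2025) explain how a transformer can do this. It stacks the lags of all variates into a history matrix, treats the columns as training examples, and fits an autoregression in context. Their approximation theorem assumes that this regression is well conditioned, and their generalization theorem assumes weak dependence.

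We study such in-context fits without either assumption, and settle a question about learning from dependent data. Mixing is known to be unnecessary when the linear model is correct, although the guarantees involve Gramians or other constants of the system (Simchowitz et al., 2018; Ziemann and Tu, 2022). For misspecified models, statistical guarantees require mixing (Ziemann et al., 2023), and online guarantees depend on the magnitudes of the data and the comparator (Vovk, 2001). Guarantees free of all such quantities are known for finite state spaces (Han et al., 2021, 2024). To our knowledge, the following question has remained open.

> Can one compete with the best linear forecaster on an arbitrary stationary Gaussian series with covariates, at a rate depending only on the number of features? If so, what is that rate?

The answer is yes, and the rate is quadratic in the number of features. The proof uses the fact that the columns of a history matrix are shifts of one another. The matrix can be arbitrarily ill conditioned, but its volume cannot grow quickly as columns are added.

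We make three contributions.

- **Determinant growth.** Doubling the context increases the expected log Gram determinant by $O(p^2)$ for every stationary log-concave process. A polynomial bound holds for polynomial images of such processes.
- **Model-free forecasting.** A mixture of weighted least-squares fits has excess log loss $O(p^2/T)$, with no logarithmic factor and no process-dependent constant. We also bound its truncated squared loss.
- **Optimality.** No forecaster, pretrained or not, beats $p^2/(2T)$ for even $p$. Without any distributional assumption, the minimax risk is infinite.

**Organization.** Section 2 sets up the problem, Section 3 studies the history matrix, Section 4 gives the risk bounds, and Section 5 concludes. Related work and proofs are in the supplementary material.

**Notations.** The letter $C$ denotes absolute constants that may change between lines, and $a\asymp b$ means equality up to such constants. We write $[t]=\{1,\dots,t\}$ and $\mathrm i=\sqrt{-1}$. For $v_1,v_2,\ldots\in\mathbb R^r$, let $V_t=\sum_{s\le t}v_sv_s^\top$, and let $v_S$ be the matrix with columns $v_s$, $s\in S$.

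## 2 Problem Setup

### 2.1 Forecasters

Let $\xi_t=(z_t,y_t)\in\mathbb R^p\times\mathbb R$ be strictly stationary, with $p\ge1$, and put $n=p+1$. A forecaster sees $\xi_1,\dots,\xi_{T-1}$ and $z_T$, and outputs a density $\hat\pi$ for $y_T$.

**Definition 2.1 (Excess risk).** With $\sigma^2=\min_\theta\mathbb E(y_t-\langle\theta,z_t\rangle)^2$, let
$$\mathcal E_T(\hat\pi)=\mathbb E[-\log\hat\pi(y_T)]-\tfrac12\log(2\pi e\sigma^2).$$

The subtracted term is the smallest expected log loss of any model $N(\langle\theta,z_t\rangle,s^2)$. If such a model is the true conditional law, then $\mathcal E_T$ is the expected KL divergence from it to $\hat\pi$.

**Definition 2.2 (In-context forecaster).** Let $w_t=t^n$, $W_t=\sum_{s\le t}w_s$, $\nu_t=W_t/w_t$ and $t_0=4n$. Define
$$U_t=\sum_{s\le t}w_sz_sz_s^\top,\qquad S_t=\min_\theta\sum_{s\le t}w_s(y_s-\langle\theta,z_s\rangle)^2,$$
and let $\hat\theta_t$ be the minimizer. For $t>t_0$, put
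$$\hat y_t=\langle\hat\theta_{t-1},z_t\rangle,\qquad g_t=w_tz_t^\top U_{t-1}^{-1}z_t,\qquad b_t=(1+g_t)S_{t-1}/w_t,$$
and let $\pi_t$ be the Student density
$$\pi_t(y)\propto\big(1+(y-\hat y_t)^2/b_t\big)^{-\nu_t/2}.$$

For each $t\in(t_0,T]$, apply this rule to the $t-1$ most recent examples and the query $z_T$. The forecast $\hat\pi$ is the mixture of these densities, with weights proportional to $w_t$. The point forecast $\hat y$ is the center of a component drawn with the same weights.

### 2.2 Data Generation

A process is *log-concave* if all its finite-dimensional laws are log-concave, possibly on affine subspaces.

**Definition 2.3 (Degree).** A process $v_t$ has *degree $k$* if $v_t=\Phi(u_t)$, where $u_t$ is a strictly stationary log-concave process of any finite dimension and $\Phi$ is a polynomial map of degree at most $k$.

Degree one includes all stationary Gaussian processes, even non-ergodic ones, and all linear processes with i.i.d. log-concave innovations. Stacking lags or adding an intercept preserves the degree.

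**Assumption 2.4.** The vectors $\xi_1,\dots,\xi_n$ are almost surely linearly independent.

This assumption only makes the fits well defined, and no bound depends on it quantitatively.

**Remark 2.5 (History matrix).** Suppose every finite window of $x_t\in\mathbb R^d$ has a density, and $\xi_t$ contains a run of consecutive lags of each variate. Then Assumption 2.4 holds. Indeed, $\det\xi_{[n]}$ is a polynomial in $x$. It is not identically zero, since choosing each variate to be a suitably timed unit impulse makes $\xi_{[n]}$ a permutation matrix.

## 3 Growth of the History Matrix

### 3.1 Warm Up: Sinusoids

We start with a deterministic fact about linear recursions.

**Lemma 3.1.** Let $x_0,x_1,\dots$ be vectors and let $c_j(m)$ be scalars. Define
$$x^{(0)}_m=x_m,\qquad x^{(j)}_m=x^{(j-1)}_{m+1}-c_j(m)\,x^{(j-1)}_m\quad(j\in[r]).$$
Suppose $x^{(r)}\equiv0$, and $|c_j(m)|\le M$ for $m\le4r$. Then each $x_m$ with $m<4r$ is a combination of $x_0,\dots,x_{r-1}$ whose coefficients have $\ell_1$ norm at most $(1+M)^{5r}$.

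**Proposition 3.2.** For real $\omega_1,\dots,\omega_r$, let $a_s=(e^{\mathrm is\omega_j})_{j\le r}$ and $A_t=\det\sum_{s\le t}a_sa_s^*$. Then $A_{2t}\le e^{Cr^2}A_t$ for all $t\ge r$.

The proofs are in Appendix C.1. No separation between the frequencies is needed.

### 3.2 Doubling for Stationary Processes

Set
$$\Lambda(r,1)=r^2,\qquad \Lambda(r,k)=kr^3\log(2kr)\quad(k\ge2).$$

**Theorem 3.3 (Determinant doubling).** Let $v_t\in\mathbb R^r$ have degree $k$. For all $t\ge r$,
$$\mathbb E\det V_{2t}\le e^{C\Lambda(r,k)}\,\mathbb E\det V_t.\tag{1}$$
If $\det V_t>0$ almost surely, then also
$$\mathbb E\log\det V_{2t}-\mathbb E\log\det V_t\le C\Lambda(r,k).\tag{2}$$

The proof is in Appendices C.2 and C.3.

**Remark 3.4.** Concentration of $V_t$ cannot give (2). For a slowly varying process, $\det V_t$ can be smaller than $\det\mathbb EV_t$ by an arbitrarily large factor. We instead compare the random determinant with itself at two time scales.

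## 4 Generalization

### 4.1 Forecasting Without Mixing

**Theorem 4.1 (Model-free risk bound).** Let $\xi_t$ have degree $k$ and satisfy Assumption 2.4. For $T\ge8n$, the forecaster of Definition 2.2 satisfies
$$\mathcal E_T(\hat\pi)\le\frac{C\Lambda(n,k)}T.$$
Moreover, for every $K\ge\sigma^2$,
$$\mathbb E\min\{(\hat y-y_T)^2,K\}\le\sigma^2+\frac{CK\Lambda(n,k)}T.$$

The proof is in Appendix C.4. The forecaster knows none of $k$, $K$ and $\sigma$. For log-concave data, its excess risk is $O(p^2/T)$.

### 4.2 Lower Bounds

**Theorem 4.2.** Let $p=2mq$ and $T>p$. Consider the stationary Gaussian processes in which $z_t$ consists of $q$ lags of a stable $2m$-variate autoregression of order $q$, and
$$y_t=\langle\theta,z_t\rangle+\varepsilon_t,$$
with i.i.d. $N(0,1)$ noise independent of $z$. Over this family, every forecaster has $\sup\mathcal E_T\ge p^2/(2T)$.

For odd $p$, append an independent white-noise feature. Thus, for all $p\ge2$ and $T\ge8(p+1)$, **the minimax excess risk over stationary log-concave processes satisfying Assumption 2.4 is $\Theta(p^2/T)$**. It has the same order for well-specified Gaussian data, so misspecification costs only a constant factor.

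Some assumption on the distribution is necessary.

**Proposition 4.3.** Let $p=1$ and $T\ge2$. Over well-specified models with standard Gaussian noise and bounded stationary ergodic features, every forecaster has $\sup\mathcal E_T=\infty$.

Both proofs are in Appendix C.5.

### 4.3 Example: Stationary Vector Autoregression

Consider all stable stationary processes
$$x_t=\sum_{l\le q}A_lx_{t-l}+\varepsilon_t\in\mathbb R^d,$$
with i.i.d. noise $\varepsilon_t\sim N(0,\Sigma)$ and $\Sigma\succ0$. Let $R(d,q,T)$ be the minimax expected KL divergence for forecasting the whole vector $x_T$ from $x_1,\dots,x_{T-1}$.

**Corollary 4.4.** For $d\ge4$, $q\ge1$ and $T\ge17dq$,
$$R(d,q,T)\asymp\frac{d^3q^2}{T}.$$

The proof is in Appendix C.6. The model has only $d^2q$ coefficients, so uniformity over all stable systems costs a factor of order $dq$ above the parametric rate.

## 5 Conclusion

For log-concave data, the shift structure of the history matrix replaces both mixing and conditioning. A context of length $\Theta(p^2/\epsilon)$ is necessary and sufficient for excess log loss $\epsilon\le1$, whether or not the linear model is correct.

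**Limitations.** The guarantees hold in expectation, and the squared-loss bound is truncated. We do not know the optimal rate for degree $k\ge2$. The lower bounds apply to transformers, but we do not construct a transformer that attains the upper bound.

## References

- Anonymous listing, arXiv:2612.24970. Uniform convergence and optimal agnostic learning under Dobrushin dependence, 2026.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Chen, X., Kane, D., Price, E., and Song, Z. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.
- Erdélyi, T. Inequalities for exponential sums. *Sb. Math.*, 2017.
- Ghai, U., Lee, H., Singh, K., Zhang, C., and Zhang, Y. No-regret prediction in marginally stable systems. *COLT*, 2020.
- Han, Y., Jana, S., and Wu, Y. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.
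- Han, Y., Jiang, T., and Wu, Y. Prediction from compression for models with infinite memory. arXiv:2404.15454, 2024.
- Lacoste-Julien, S., Schmidt, M., and Bach, F. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. 2012.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Nagaraj, D., Wu, X., Bresler, G., Jain, P., and Netrapalli, P. Least squares regression with Markovian data. *NeurIPS*, 2020.
- Rissanen, J., Roos, T., and Myllymäki, P. Model selection by sequentially normalized least squares. *J. Multivariate Anal.*, 2010.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M., and Recht, B. Learning without mixing. *COLT*, 2018.
- Tu, S., Frostig, R., and Soltanolkotabi, M. Learning from many trajectories. *JMLR*, 2024.
- Vovk, V. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
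- Wei, C. Z. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.*, 1987.
- Wu, D., He, Y., Cao, Y., Fan, J., and Liu, H. Transformers and their roles as time series foundation models. arXiv:2502.03383, 2025.
- Ziemann, I. and Tu, S. Learning with little mixing. *NeurIPS*, 2022.
- Ziemann, I., Tu, S., Pappas, G., and Matni, N. The noise level in linear regression with dependent data. *NeurIPS*, 2023.

# Supplementary Material

## A Related Works

**Learning from Dependent Data.** Sharp agnostic rates under Dobrushin's condition were obtained recently (arXiv:2612.24970). Our processes need not satisfy any weak-dependence condition. Nagaraj et al. (2020) show that agnostic regression on Markovian data must pay for the mixing time. This does not conflict with Theorem 4.1, because they evaluate a fixed parameter under the stationary law and we evaluate the next forecast.

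**Prediction Without Mixing.** The closest studies are Han et al. (2021, 2024) and Ghai et al. (2020). Han et al. determine next-step KL risks for finite-state Markov and hidden Markov models. We borrow their averaging over context lengths. Ghai et al. prove a volume-doubling lemma for linear dynamical systems. They allow nonstationarity and adversarial noise, but their bounds depend on Jordan block sizes and on the conditioning of the eigenbasis. Theorem 3.3 needs no dynamical model and has no such dependence.

Quadratic terms have appeared before. Wei (1987) found them in the asymptotic prediction error of least squares at multiple unit roots. Tu et al. (2024) proved a quadratic lower bound for risk measured on a fresh trajectory.

**Techniques.** Proposition 3.2 is a Turán-type inequality, and stronger bounds for exponential sums are known (Chen et al., 2016; Erdélyi, 2017). Appendix C.3 uses the classical factorization of a difference operator through Casoratians. The densities $\pi_t$ are a weighted form of sequentially normalized least squares (Rissanen et al., 2010). Polynomial weights are a known way to remove logarithms (Lacoste-Julien et al., 2012).

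## B Additional Theoretical Background

**Lemma B.1 (Carbery and Wright, 2001, Theorem 8).** Let $Q\ge0$ be a polynomial of degree at most $m$ in a log-concave vector, with $\mathbb EQ>0$. Then $\mathbb P(Q\le\epsilon\,\mathbb EQ)\le Cm\epsilon^{1/m}$ for all $\epsilon>0$.

Together with Markov's inequality, this gives $\mathbb P(|\log(Q/\mathbb EQ)|>u)\le Cme^{-u/m}$. A union bound over $L$ such polynomials yields
$$\mathbb E\max_{l\le L}\big|\log(Q_l/\mathbb EQ_l)\big|\le Cm\log(2mL).\tag{3}$$

**Lemma B.2 (Lovász and Vempala, 2007, Theorem 5.14).** An isotropic log-concave density $\rho$ on $\mathbb R^N$ satisfies $\rho(x)\ge e^{-CN}\sup\rho$ whenever $\|x\|\le1/9$.

We also use three standard facts.

- A standardized log-concave variable has $L^a$ norm at most $Ca$ for $a\ge1$.
- A polynomial $P$ of degree at most $r$ satisfies $\sup|P'|\le(r^2/b)\sup|P|$ on $[-b,b]$ (the Markov brothers' inequality).
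- By Cauchy–Binet, $\det V_t=\sum_{S\subset[t],\,|S|=r}(\det v_S)^2$.

## C Proofs

### C.1 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* Let $\|x\|_\star$ be the least $\ell_1$ norm of coefficients expressing $x$ through $x_0,\dots,x_{r-1}$, with value $\infty$ if there are none. Put $N_m=\max_{j<r}\|x_m^{(j)}\|_\star$.

Expanding the definition gives $N_0\le(1+M)^{r-1}$. Since
$$x^{(j)}_{m+1}=x^{(j+1)}_m+c_{j+1}(m)x^{(j)}_m$$
and $x^{(r)}\equiv0$, we have $N_{m+1}\le(1+M)N_m$ for $m\le4r$. The claim follows. ∎

*Proof of Proposition 3.2.* Let $h=\lfloor t/r\rfloor$, so that
$$rh\le t\quad\text{and}\quad 2t\le4rh.\tag{4}$$
For $s\in[h]$, apply Lemma 3.1 to $x_m=a_{s+mh}$ with $c_j=e^{\mathrm ih\omega_j}$. The $j$th step annihilates the $j$th coordinate, so $x^{(r)}\equiv0$ and $M=1$. By Cauchy–Schwarz,
$$x_mx_m^*\preceq2^{10r}\sum_{l<r}x_lx_l^*\qquad(m<4r).$$
Sum over $m$ and $s$, use (4), and take determinants. This gives $A_{2t}\le(4r\,2^{10r})^rA_t$. ∎

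### C.2 Proof of Theorem 3.3 for $k=1$

For every $k$, inequality (1) implies (2). Indeed, $\det V_t$ is a nonnegative polynomial of degree at most $2kr$ in a log-concave vector. By Jensen's inequality and (3),
$$0\le\log\mathbb E\det V_t-\mathbb E\log\det V_t\le Ckr\log(2kr).$$

To prove (1), we compare each minor with a complex Gaussian one. This is affordable because a minor involves only $r^2$ variables, however long the context is.

**Lemma C.1.** Let $X\in\mathbb R^{r^2}$ be log-concave. Let $\tilde X$ be a centered circular complex Gaussian vector with $\mathbb E\tilde X\tilde X^*=\mathbb EXX^\top$. For every real homogeneous polynomial $P$ of degree $r$, the quantities $\mathbb EP(X)^2$ and $\mathbb E|P(\tilde X)|^2$ agree within a factor $(2r)^{Cr}$.

*Proof.* Write $X=\mu+B\eta$, where $\eta\in\mathbb R^N$ has an isotropic log-concave density $\rho$ and $N\le r^2$. Then $\tilde X$ has the law of $\mu\zeta_0+B\zeta$, with independent standard complex Gaussians $\zeta_0,\dots,\zeta_N$. Expand
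$$P(\mu x_0+Bx)=\sum_{|\alpha|=r}c_\alpha(x_0,x)^\alpha,\qquad c=\max_\alpha|c_\alpha|.$$
There are at most $(N+1)^r$ terms, and $\mathbb E|P(\tilde X)|^2=\sum\alpha!\,c_\alpha^2$. Hence
$$c^2\le\mathbb E|P(\tilde X)|^2\le(2r)^{Cr}c^2.$$

The polynomial $R(x)=P(\mu+Bx)$ has the same coefficients. Hölder's inequality and the moment bound give $\|R(\eta)\|_2\le(2r)^{Cr}c$. It remains to show that $c\le(2r)^{Cr}\|R(\eta)\|_2$. This is trivial for $N=0$, so let $N\ge1$.

Fix $x$ in the cube $[-\frac1{9r},\frac1{9r}]^N$, so that $\|x\|\le1/9$. For $0\le s\le\frac1{2N}$, put $\eta_s=(1-s)\eta+sx$. At $y=(1-s)u+sx$, the density of $\eta_s$ is $(1-s)^{-N}\rho(u)$. By log-concavity and Lemma B.2,
$$\rho(y)\ge\rho(u)^{1-s}\rho(x)^s\ge e^{-CNs}\rho(u).$$
The density of $\eta_s$ is therefore at most $C\rho$, so $\|R(\eta_s)\|_2\le C\|R(\eta)\|_2$.

The map $s\mapsto R((1-s)\eta+sx)$ is a polynomial of degree at most $r$, and it equals $R(x)$ at $s=1$. Lagrange interpolation at the nodes $j/(2Nr)$, $0\le j\le r$, gives
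$$|R(x)|\le C(r+1)(2Nr)^r\|R(\eta)\|_2.$$
Finally, apply the Markov brothers' inequality at most $r$ times on the cube. This bounds every coefficient of $R$ by $(9r^3)^r\sup_{\rm cube}|R|$. ∎

*Proof of (1) for $k=1$.* Let $\tilde v_t$ be the centered circular complex Gaussian process with $\mathbb E\tilde v_s\tilde v_t^*=\mathbb Ev_sv_t^\top$. Put $\tilde V_t=\sum_{s\le t}\tilde v_s\tilde v_s^*$. By Cauchy–Binet and Lemma C.1, $\mathbb E\det V_t$ and $\mathbb E\det\tilde V_t$ agree within a factor $(2r)^{Cr}$ for every $t$. It thus suffices to prove (1) for $\tilde V$.

Both sides of that inequality are continuous in finitely many autocovariances. Approximating the matrix spectral measure by finitely many rank-one atoms, we may assume
$$\tilde v_s=\sum_j\zeta_je^{\mathrm is\omega_j}\beta_j,\qquad\beta_j\in\mathbb C^r,$$
with independent standard complex Gaussians $\zeta_j$. Cauchy–Binet gives
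$$\det\tilde v_S=\sum_{|J|=r}\det\beta_J\,\Big(\prod_{j\in J}\zeta_j\Big)\det(e^{\mathrm is\omega_j})_{j\in J,\,s\in S}.$$
The products $\prod_{j\in J}\zeta_j$ are orthonormal. Taking second moments and summing over $S\subset[t]$,
$$\mathbb E\det\tilde V_t=\sum_{|J|=r}|\det\beta_J|^2A_t(J),$$
where $A_t(J)$ is the determinant of Proposition 3.2 for the frequencies in $J$. Apply that proposition to each term. ∎

### C.3 Proof of Theorem 3.3 for General $k$

Add to $v_t$ independent Gaussian white noise of variance $\epsilon$. This preserves the degree, and both sides of (1) are continuous as $\epsilon\to0$. We may therefore assume that all square minors of $(v_t)$ are almost surely nonzero.

**Step 1: a random recursion.** Let $h=\lfloor t/r\rfloor$. Fix $s\in[h]$ and put $x_m=v_{s+mh}$. In Lemma 3.1, choose the multipliers successively as
$$c_j(m)=\frac{\delta_j(m+1)}{\delta_j(m)},$$
where $\delta_j(m)$ is the $j$th coordinate of $x_m^{(j-1)}$. Then the first $j$ coordinates of $x^{(j)}$ vanish, so $x^{(r)}\equiv0$.

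Let $D_j(m)$ be the determinant formed by the first $j$ coordinates of $x_m,\dots,x_{m+j-1}$, with $D_0=1$. Column operations replace these vectors by $x_m^{(0)},\dots,x_m^{(j-1)}$, which makes the matrix triangular. Thus $D_j(m)=\prod_{l\le j}\delta_l(m)$. By induction the multipliers are well defined, and
$$c_j(m)=\frac{D_j(m+1)}{D_j(m)}\cdot\frac{D_{j-1}(m)}{D_{j-1}(m+1)}.$$

Each $D_j(m)^2$ has degree at most $2kr$. By stationarity, its expectation does not depend on $m$, so these expectations cancel in the ratios. Put $M_s=\max_{j\le r,\,m\le4r}|c_j(m)|$. Then (3) gives
$$\mathbb E\log(1+M_s)\le Ckr\log(2kr).\tag{5}$$

**Step 2: comparison of minors.** Let $S\subset[2t]$ have $r$ elements, with residues $s_1,\dots,s_r\in[h]$ modulo $h$. Let $\mathcal N(S)$ be the family of $r$-subsets of $[rh]$ with the same multiset of residues. By (4), Lemma 3.1 and multilinearity,
$$(\det v_S)^2\le\prod_{l\le r}(1+M_{s_l})^{10r}\sum_{S'\in\mathcal N(S)}(\det v_{S'})^2.$$
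Take logarithms and expectations. Use (3) on the left, and (5) and Jensen's inequality on the right. We obtain
$$\mathbb E(\det v_S)^2\le e^{Ckr^3\log(2kr)}\sum_{S'\in\mathcal N(S)}\mathbb E(\det v_{S'})^2.$$
Each $S'$ lies in $[t]$ and belongs to $\mathcal N(S)$ for at most $(4r)^r$ sets $S$. Summing over $S$ proves (1). ∎

### C.4 Proof of Theorem 4.1

Write $\Lambda=\Lambda(n,k)\ge n^2$, $G_t=\sum_{s\le t}w_s\xi_s\xi_s^\top$ and $e_t=y_t-\hat y_t$. The Schur complement and rank-one update formulas give
$$S_t=\frac{\det G_t}{\det U_t},\qquad\frac{\det U_t}{\det U_{t-1}}=1+g_t,\qquad S_t=S_{t-1}+\frac{w_te_t^2}{1+g_t}.\tag{6}$$
All logarithms below are integrable by (3). By stationarity, the rule applied to the most recent window of length $t$ has the same expected loss as the rule applied to $\xi_1,\dots,\xi_t$.

**Step 1: leverage.** Let $v$ be either $z$ or $\xi$, of dimension $r\le n$. Put
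$$f(t)=\mathbb E\log\det V_t,\qquad f_w(t)=\mathbb E\log\det\sum_{s\le t}w_sv_sv_s^\top.$$
For $t\ge2n$, keeping only the last $\lceil t/2\rceil$ terms and using stationarity gives the first of the inequalities
$$f(\lceil t/2\rceil)+rn\log(t/2)\le f_w(t)\le f(t)+rn\log t.$$
The second follows from $w_s\le t^n$. Three applications of (2) now show that
$$f_w(t')-f_w(t)\le C\Lambda\qquad(2n\le t\le t'\le4t).\tag{7}$$

By stationarity, $g_t$ has the law of
$$z_0^\top\Big(\sum_{j=1}^{t-1}(1-j/t)^nz_{-j}z_{-j}^\top\Big)^{-1}z_0,$$
which is nonincreasing in $t$. So $\mathbb E\log(1+g_t)$ is nonincreasing. Summing it over $(\lfloor t/2\rfloor,t]$ and using (6) and (7),
$$\mathbb E\log(1+g_t)\le C\Lambda/t\qquad(t>t_0).\tag{8}$$

**Step 2: the weights.** We have $W_t\ge t^{n+1}/(n+1)$. Hence $\nu_t\ge t/(n+1)\ge2$ for $t>t_0$. Let $W_*=W_T-W_{t_0}$. Since $T\ge2t_0$,
$$\frac{W_{t_0}}{W_T}\le(n+1)\Big(\frac{t_0}T\Big)^{n+1}\le\frac38.$$
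Using also $\sum_{t\le T}t^{n-1}\le eT^n/n$ and the boundedness of $n(n+1)2^{-n}$, we get
$$\frac1{W_*}\sum_{t\le T}\frac{w_t}t\le\frac CT,\qquad\frac{W_{t_0}}{W_*}\cdot\frac T{t_0}\le\frac CT.\tag{9}$$

**Step 3: telescoping the log loss.** The normalizing factor of $\pi_t$ is $c(\nu_t)b_t^{-1/2}$, where
$$c(\nu)=\frac{\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu-1)/2)}\ge\frac{\nu-1}{\sqrt{2\pi\nu}}$$
by log-convexity of $\Gamma$. Put $\bar S_t=S_t/W_t$. By (6), $1+e_t^2/b_t=S_t/S_{t-1}$. Since $W_{t-1}/w_t=\nu_t-1$, it follows that
$$-\log\pi_t(y_t)=a(\nu_t)+\tfrac12\log(1+g_t)+\frac{W_t\log\bar S_t-W_{t-1}\log\bar S_{t-1}}{2w_t}.$$
Here, for $\nu\ge2$,
$$\begin{aligned}a(\nu)&=-\log c(\nu)+\tfrac12\log(\nu-1)+\tfrac\nu2\log\tfrac\nu{\nu-1}\\&\le\tfrac12\log(2\pi)+\tfrac{\nu+1}2\log\tfrac\nu{\nu-1}\le\tfrac12\log(2\pi e)+\tfrac2\nu.\end{aligned}$$

Multiply by $w_t/W_*$ and sum over $t_0<t\le T$. Convexity of $-\log$, together with (8) and (9), gives
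$$\mathbb E[-\log\hat\pi(y_T)]\le\tfrac12\log(2\pi e)+\frac{C\Lambda}T+\tfrac12\mathbb E\log\bar S_T+\frac{W_{t_0}}{2W_*}\,\mathbb E\log\frac{\bar S_T}{\bar S_{t_0}}.$$

Evaluating the least-squares objective at the population minimizer shows $\mathbb ES_T\le W_T\sigma^2$. Hence $\mathbb E\log\bar S_T\le\log\sigma^2$. Since $W_t$ and $\det U_t$ are nondecreasing, (6) and repeated use of (7) give
$$\mathbb E\log\frac{\bar S_T}{\bar S_{t_0}}\le\mathbb E\log\frac{\det G_T}{\det G_{t_0}}\le C\Lambda\frac T{t_0}.$$
By (9), the last term in the risk bound is at most $C\Lambda/T$. This proves the first claim.

**Step 4: squared loss.** A minimum is at most any convex combination, so by (6),
$$\min\{e_t^2,K\}\le\frac{e_t^2}{1+g_t}+\frac{Kg_t}{1+g_t}\le\frac{S_t-S_{t-1}}{w_t}+K\log(1+g_t).$$
Average with weights $w_t/W_*$ and take expectations. The result is at most $\sigma^2W_T/W_*+CK\Lambda/T$. By (9), $W_T/W_*\le1+C/T$, which proves the second claim. ∎

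### C.5 Proofs of Theorem 4.2 and Proposition 4.3

Fix the law of $z$, and let $V_t=\sum_{s\le t}z_sz_s^\top$. Draw $\theta\sim N(0,\tau^2I)$, and reveal the whole covariate path to the forecaster. The posterior predictive law of $y_T$ is Gaussian with variance
$$1+z_T^\top(V_{T-1}+\tau^{-2}I)^{-1}z_T,$$
and it minimizes expected log loss. Since $\sigma^2=1$, monotone convergence as $\tau\to\infty$ shows that every forecaster satisfies
$$\sup_\theta\mathcal E_T\ge\tfrac12\,\mathbb E\log\frac{\det V_T}{\det V_{T-1}}.\tag{10}$$
This ratio depends only on the span of the features as functions on $[T]$.

*Proof of Theorem 4.2.* Divide the frequencies $\eta,2\eta,\dots,mq\eta$ into $m$ groups of size $q$, with $\eta>0$ small. For each group $\omega_1,\dots,\omega_q$, take an independent stationary solution of
$$\prod_{j\le q}(1-\rho e^{\mathrm i\omega_j}B)\,x_t=\zeta_t.$$
Here $B$ is the lag operator, $0<\rho<1$, and $\zeta_t$ is standard complex Gaussian white noise. The real and imaginary parts form a stable $2m$-variate autoregression of order $q$.

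By partial fractions, there are $c_j\ne0$, independent of $\rho$, such that
$$\mathbb Ex_{t+h}\bar x_t=\sum_{j,l}\frac{c_j\bar c_l\,\rho^he^{\mathrm ih\omega_j}}{1-\rho^2e^{\mathrm i(\omega_j-\omega_l)}}\qquad(h\ge0).$$
As $\rho\to1$, the process $\sqrt{1-\rho^2}\,x_t$ therefore converges in finite-dimensional law to $\sum_jc_j\gamma_je^{\mathrm it\omega_j}$, with independent standard complex Gaussians $\gamma_j$.

By the Vandermonde formula, the $p$ lagged features of the limit almost surely span
$$\{\cos(l\eta t),\ \sin(l\eta t):l\le mq\}.$$
As $\eta\to0$, this space converges to the polynomials of degree less than $p$, as one sees by taking divided differences in the frequency. By Fatou's lemma, the supremum of the right side of (10) is at least its value for these polynomials.

The monic discrete Chebyshev polynomial of degree $j$ on $[N]$ has squared norm
$$\frac{(j!)^4}{(2j)!\,(2j+1)!}\prod_{l=-j}^j(N+l).$$
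The Gram determinant is the product of these norms over $j<p$. Hence
$$\log\frac{\det V_T}{\det V_{T-1}}=\sum_{j=0}^{p-1}\log\frac{T+j}{T-1-j}\ge\sum_{j=0}^{p-1}\frac{2j+1}{T-1/2}\ge\frac{p^2}T,$$
where we used $\log\frac{a+b}{a-b}\ge\frac{2b}a$ for $0\le b<a$. ∎

*Proof of Proposition 4.3.* Let $z_t=L^{(t+J)\bmod2T}$, with $L>1$ and $J$ uniform on $\{0,\dots,2T-1\}$. This process is bounded, stationary and ergodic.

With probability at least $1/2$, it grows by the factor $L$ at every step from time $1$ to time $T$. On that event, $V_T/V_{T-1}\ge L^2$. So (10) is at least $\frac12\log L$, and $L$ is arbitrary. ∎

### C.6 Proof of Corollary 4.4

**Upper bound.** Forecast the coordinates of $x_T$ in order. For coordinate $j$, use the $dq$ lagged values and the preceding $j-1$ current coordinates as features. Each regression is a well-specified Gaussian model with $n\le2dq$, and Remark 2.5 applies.

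There are $T-q\ge8n$ examples, counting the query. By Theorem 4.1, each coordinate has KL risk at most $Cd^2q^2/T$. The product of the $d$ conditional forecasts is a joint density, and the chain rule gives total risk at most $Cd^3q^2/T$.

**Lower bound.** Let $m=\lfloor d/4\rfloor$ and $p=2mq\ge2dq/7$. Use $2m$ coordinates for the covariates of Appendix C.5. Let each of the other $d-2m\ge d/2$ coordinates be a response, with its own independent coefficient vector and noise. The responses do not feed back, so the joint autoregression is stable for all coefficient values.

By the chain rule, the Bayes KL risk is at least the risk of forecasting the responses given the current covariates. Revealing the whole covariate path can only reduce that risk. The posterior predictive law then factorizes across responses, so the bounds (10) add. The computation in Appendix C.5 yields
$$R(d,q,T)\ge\frac d2\cdot\frac{p^2}{2T}\ge\frac{d^3q^2}{49\,T}.\qquad∎$$
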